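# The Limiting Minimax Error of Seroprevalence Standardization under Random Nonpositivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Serosurveys often test a convenience sample with an imperfect assay and standardize the results to a census. Fine strata make standardization credible but leave many strata empty, so assumptions must link them. This paper determines which assumptions are enough. The setting is three independent studies with recorded strata, known census proportions, and relative sampling rates bounded away from zero. A model may place any restrictions on the stratum-level prevalences, test positivity probabilities, and sampling rates.

For every such model, the limit of the minimax absolute error, in the worst case over censuses, is found exactly. It is half the largest prevalence difference between two mixtures of stratum types that the model leaves free and that look the same after collapsing. This gives a necessary and sufficient condition for uniformly consistent estimation, and a finite-sample version characterizes when a polynomial rate is possible.

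For any fixed census with at most $e^n$ strata, matching collapsed counts from order $n^2\log n$ records is as accurate as the minimax estimator from $n$ records, up to a constant factor and an $O(1/n)$ term. The square is necessary. Finally, when assay characteristics vary between strata and each unknown function has its own parametric working model, exactly five minimal combinations of correct working models permit uniformly consistent estimation, and one estimator serves all five. No efficient algorithms are claimed.

## 1 Introduction

Serosurveys tell health authorities how much of a population carries antibodies to a pathogen. The fraction of specimens that test positive can differ from this quantity because the assay makes errors and because the people tested are unrepresentative. Rosin et al. (2021) addressed both problems by combining the correction of Rogan and Gladen (1978) with standardization over covariate strata. Related confidence intervals were developed by DiCiccio et al. (2021) and Bayer et al. (2022).

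Standardization faces a tradeoff. Sampling is more plausibly uniform within small strata, but small strata are often missed by chance. Such *random nonpositivity* occurred in all three applications of Rosin et al., and it accompanied bias of their nonparametric estimator in simulations with 80 strata. Their regression estimator avoided this bias but could fail when a covariate was omitted. They discussed collapsing strata, and proposed varying sensitivity and double robustness as topics for further work. Each of these options raises the same question: which assumptions allow seroprevalence to be estimated however fine the strata are?

The difficulty is present even with a perfect assay. Suppose half of a very large number of equal strata have prevalence 10% and the rest have prevalence 30%, and the latter are sampled three times as often. Population prevalence is 20%, but 25% of specimens are positive. If the two kinds of strata are arranged at random and no stratum is sampled twice, the data resemble a representative sample from a population with prevalence 25%. Sampling is uniform within strata in both populations. Robins and Ritov (1997) used this type of construction to show that identified parameters may have no uniformly consistent estimator, and called for an asymptotic theory that accounts for it.

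Later work has treated particular models. Zeng et al. (2024) studied many unrestricted strata. Liu et al. (2023), van der Laan et al. (2024), and Gu et al. (2026) obtained root-$n$ inference when only one nuisance function is estimated well. Among general results, Le Cam and Schwartz (1960) gave a topological condition for consistency in terms of laws of whole samples. Explicit moduli are available for linear functionals on convex models and their finite unions (Donoho and Liu, 1991; Juditsky and Nemirovski, 2020), and for averages under separable constraints (Polyanskiy and Wu, 2019).

In learning theory, Alon et al. (1997) characterized the learnability of one function class by a shattering dimension. Hu and Peale (2023) did the same for multiaccuracy with two separate classes, a criterion that Kim et al. (2022) connected to transporting means between populations. Serosurvey models need not be convex or split into separate classes. For example, assuming that validation specimens represent the true positives ties their sampling rate to the unknown prevalence.

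Here the example above is shown to be the only obstruction, under any model, and to account for the limiting error exactly. Section 2 gives this result and its finite-sample form. Section 3 treats a fixed census and shows how much can be achieved by collapsing strata. Section 4 applies the results, in particular to multiple robustness with varying assay characteristics. Section 5 discusses limitations, and the appendices contain the proofs.

## 2 Seroprevalence estimation with many strata

### 2.1 Problem setup

Let $\mathcal Z$ be the set of possible strata, which may be infinite. A *census* is a known probability distribution $\gamma$ on finitely many strata. There are three independent studies: a sensitivity study ($l=1$), a specificity study ($l=2$), and a main study ($l=3$).

Stratum $z$ has prevalence $\pi(z)$. In study $l$ it has relative sampling rate $w_l(z)$, and a specimen from it tests positive with probability $\rho_l(z)$. These values form the *type* of the stratum,
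$$
\theta(z)=(\pi,w_1,w_2,w_3,\rho_1,\rho_2,\rho_3)(z)\in\Theta=[0,1]\times[\kappa,1]^3\times[0,1]^3 ,
$$
where $\kappa\in(0,1)$ is fixed. The bound $w_l\ge\kappa$ excludes structural nonpositivity but allows almost all strata to be empty by chance. Throughout, $C$ denotes a constant that depends only on $\kappa$ and may change between uses.

For a type, define $o\in\mathbb R^6$ by $o_{l1}=w_l\rho_l$ and $o_{l0}=w_l(1-\rho_l)$. Study $l$ yields $n\ge2$ independent records $(Z,X)$ of stratum and test result, with distribution
$$
P_l(z,x)=\frac{\gamma_z\,o_{lx}\{\theta(z)\}}{\bar w_l},\qquad \bar w_l=\sum_z\gamma_zw_l(z). \tag{1}
$$
With unequal study sizes, the lower bounds below hold for the largest size and the upper bounds for the smallest. The estimand is $\pi_\theta=\sum_z\gamma_z\pi(z)$.

A *model* is any nonempty set $\mathcal M$ of functions $\theta:\mathcal Z\to\Theta$. All substantive assumptions are placed in $\mathcal M$. A typical one is that each stratum has a sensitivity $\sigma_e(z)$ and specificity $\sigma_p(z)$ with
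$$
\rho_1=\sigma_e,\qquad \rho_2=1-\sigma_p,\qquad \rho_3=\pi\sigma_e+(1-\pi)(1-\sigma_p). \tag{2}
$$
The general results do not require (2). It could be replaced, for instance, by inequalities that bound spectrum bias. If assay characteristics are constant and validation strata are not recorded, take $w_1=w_2=1$. The missing strata are then uninformative and can be simulated from $\gamma$.

The minimax errors for one census and for the worst census are
$$
R_n(\gamma)=\inf_{\hat\pi}\sup_{\theta\in\mathcal M}\mathbb E_\theta|\hat\pi-\pi_\theta|,\qquad R_n=\sup_\gamma R_n(\gamma).
$$
Estimators may be randomized and may depend on $\gamma$ and $\mathcal M$. Seroprevalence is *uniformly estimable* if $R_n\to0$.

### 2.2 Collapsing and the limiting error

A *mixture* is a finitely supported distribution $\mu$ on $\Theta$. If strata whose types follow $\mu$ are collapsed into one, the collapsed stratum has prevalence $\mathbb E_\mu\pi$ and test positivity
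$$
\bar\rho_l(\mu)=\frac{\mathbb E_\mu(w_l\rho_l)}{\mathbb E_\mu w_l},\qquad l=1,2,3 .
$$

A sequence of strata $z_1,\dots,z_m$, with repetitions allowed, *carries* the mixtures $(\mu_1,\dots,\mu_m)$ *to within* $\delta$ if, for every choice of $\vartheta_i\in\operatorname{supp}\mu_i$, some $\theta\in\mathcal M$ satisfies
$$
\max_i\|\theta(z_i)-\vartheta_i\|_\infty\le\delta .
$$
A pair of mixtures $(\mu,\nu)$ is *free* if, for every $m$ and $\delta>0$, some sequence of $m$ strata carries both $(\mu,\dots,\mu)$ and $(\nu,\dots,\nu)$ to within $\delta$. On such strata the model permits every arrangement of the types of either mixture. Allowing repetitions means that two point masses permitted at a single stratum form a free pair.

The *collapsing gap* of the model is
$$
\omega=\sup\{\mathbb E_\mu\pi-\mathbb E_\nu\pi:\ (\mu,\nu)\text{ is free and }\bar\rho_l(\mu)=\bar\rho_l(\nu)\text{ for }l=1,2,3\}.
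$$

**Theorem 1.** *For every model, the supremum defining $\omega$ is attained, $R_n\ge\omega/2$ for all $n$, and*
$$
\lim_{n\to\infty}R_n=\omega/2 .
$$
*Thus seroprevalence is uniformly estimable if and only if every free pair with equal collapsed positivity has equal prevalence.*

The definition of $\omega$ involves no sample, estimator, or census. The lower bound follows the argument of Robins and Ritov (1997). The main content is the upper bound, which holds even when none of the seven component functions can be estimated. Free pairs resemble the independence tuples of Kerr and Li (2007).

### 2.3 Estimators and statistical properties

For $c\in[\kappa,1/\kappa]^3$, let
$$
d_c(\mu,\nu)=\max_{l,x}|\mathbb E_\mu o_{lx}-c_l\,\mathbb E_\nu o_{lx}| .
$$
The factors $c_l$ account for the unknown normalizers in (1). Define $\omega(m,\delta)$ as the supremum of
$$
\min_{i\le m}\,(\mathbb E_{\mu_i}\pi-\mathbb E_{\nu_i}\pi)
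$$
over all $c$ and all mixtures $\mu_i,\nu_i$ such that $d_c(\mu_i,\nu_i)\le\delta$ for every $i$, and one sequence of $m$ strata carries both $(\mu_i)$ and $(\nu_i)$ to within $\delta$. This quantity lies in $[0,1]$, is nonincreasing in $m$, and is nondecreasing in $\delta$. Write $\omega_m=\omega(m,1/m)$.

**Theorem 2.** *The following hold for every model and all $n\ge2$, $m\ge1$.*

*(a) For every $\delta>0$, $\;R_n\ge\tfrac12\omega(m,\delta)-Cn(\delta+m^{-1/2})$.*

*(b) Suppose $a\ge0$ and $t\ge1$ satisfy $\omega(m,\delta)\le a+t\delta$ for all $\delta\ge1/n$. Then for every census there is an interval with coverage at least $1-1/n$ throughout $\mathcal M$ and length at most $a+Ct(m\log^3n/n)^{1/2}$. Consequently,*
$$
R_n\le a/2+Ct\,(m\log^3n/n)^{1/2}.
$$

*(c) The minimax error satisfies*
$$
\tfrac12\omega_{n^4}-Cn^{-1}\le R_n\le\tfrac12\omega_{\lceil n^{1/4}\rceil}+Cn^{-1/9}.
$$
*Hence $R_n$ tends to zero at a polynomial rate if and only if $\omega_m$ does.*

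The interval in (b) is a minimum distance procedure in the spirit of Yatracos (1985). First the data are pooled. For $i=1,\dots,n$, independently choose one of four sources with equal probabilities. If the source is study $l$, let $(U_i,X)$ be its $i$th record and set $O_i=(l,X)$. The fourth source is the census, for which $U_i$ is drawn from $\gamma$ and $O_i=0$. Given $U=(U_1,\dots,U_n)$, the $O_i$ are independent. They equal $0$ with probability $q_i$ and $(l,x)$ with probability $q_iu_{ilx}$, where
$$
u_{ilx}=\frac{o_{lx}\{\theta(U_i)\}}{\bar w_l},\qquad q_i=\Big(1+\sum_{l,x}u_{ilx}\Big)^{-1}. \tag{3}
$$

A *candidate* $h$ has two parts. The first is the list of values of a member of $\mathcal M$ at $U_1,\dots,U_n$, with coordinates rounded up to multiples of $1/n$. The second is a triple of multiples of $1/n$ in $[\kappa,1]$, standing for $(\bar w_1,\bar w_2,\bar w_3)$. A candidate determines prevalences $\pi_i$ and, through (3), values $u_{ilx}$ and $q_i$. A *score* $b$ is a list of $n$ real functions $b_i$ on the seven possible values of $O_i$. Define
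$$
\Psi(h)=\frac4n\sum_iq_i\pi_i,\qquad \bar q(h)=\frac4n\sum_iq_i,
$$
$$
T_b(h)=\frac4n\sum_iq_i\Big\{b_i(0)+\sum_{l,x}u_{ilx}b_i(l,x)\Big\},\qquad \hat T_b=\frac4n\sum_ib_i(O_i).
$$

Appendix A constructs, from $U$ and the model, a family $\mathcal B$ of at most $\exp(Cm\log^3n)$ scores bounded by $3t$. It has the property that, for any candidates $h,h'$, some $b\in\mathcal B$ satisfies
$$
\Psi(h)-\Psi(h')\le T_b(h)-T_b(h')+(a+t/n)\,\bar q(h'). \tag{4}
$$
There may be far too many candidates to identify the true one, but $\mathcal B$ is small enough for all its scores to be checked against the data.

Let $r=C_1t(m\log^3n/n)^{1/2}$ for a sufficiently large $C_1=C_1(\kappa)$. Accept $h$ if $\bar q(h)\le1+r$ and $|\hat T_b-T_b(h)|\le r$ for all $b\in\mathcal B$. The interval is $[\min\Psi-r,\max\Psi+r]\cap[0,1]$, with extremes taken over accepted candidates. If there are none, or the intersection is empty, it is $\{0\}$. The point estimator is its midpoint.

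## 3 Seroprevalence estimation for a fixed census

### 3.1 Problem setup

The worst census may be much finer than the one at hand. Fix a census $\gamma$ with $k$ strata. A *collapsed count* is the number of records of one study that fall in a prespecified set $A$ of pairs $(z,x)$, such as the positive tests in a group of strata.

For a nonempty family $\mathcal A$ of such sets and study size $N$, define
$$
d_{\mathcal A}(\theta,\theta')=\max_{A\in\mathcal A,\ l}\Big|\sqrt{P_l(A)}-\sqrt{P'_l(A)}\Big|,\qquad
\eta_N(\mathcal A)=\sqrt{\frac{\log(6N|\mathcal A|)}{N}},
$$
$$
V_N(\gamma)=\min_{\mathcal A}\ \sup\{\pi_\theta-\pi_{\theta'}:\ \theta,\theta'\in\mathcal M,\ d_{\mathcal A}(\theta,\theta')\le2\eta_N(\mathcal A)\}.
$$
Thus $V_N(\gamma)$ is the ambiguity that remains when the best family of collapsed counts is matched to within sampling error.

### 3.2 Estimation from collapsed counts

Take a minimizing family $\mathcal A$. Retain the members of $\mathcal M$ for which every $\sqrt{P_l(A)}$ is within $\eta_N(\mathcal A)$ of its sample value. Report the smallest closed interval containing their prevalences, or $\{0\}$ if none is retained.

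**Theorem 3.**

*(a) For every model and census, this interval has coverage at least $1-1/N$ and length at most $V_N(\gamma)$. Hence $R_N(\gamma)\le V_N(\gamma)/2+1/N$.*

*(b) For every model and census, if $n\ge\max(2,\log k)$ and $N\ge Cn^2\log n$, then*
$$
V_N(\gamma)\le16R_n(\gamma)+2/n .
$$

*(c) For any sequence $N=o(n^2)$, there are models and censuses with $k=o(n^2)$ for which $R_n(\gamma)\to0$ while $V_N(\gamma)\ge(1-\kappa)/\{2(1+\kappa)\}$.*

So the cost of matching collapsed counts, relative to any other method, is at most a squaring of the sample size up to a logarithm. The closest earlier result is in property testing. Blais and Yoshida (2019) showed that properties of Boolean functions testable from a constant number of samples depend essentially on averages over a bounded partition. The proof of (b) draws all but one record from a reference distribution, a device related to one of Feldman and Ghazi (2017).

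## 4 Applications

In this section $\mathcal Z$ is infinite.

### 4.1 No assumptions on prevalence or sampling

Let the assay be perfect, so that $\rho_1=1$, $\rho_2=0$, and $\rho_3=\pi$, and impose no other restriction. For any mixture of such types, the odds of $\bar\rho_3$ lie between $\kappa$ and $1/\kappa$ times the odds of $\mathbb E\pi$. Two mixtures with the same $\bar\rho_3$ therefore have a prevalence odds ratio of at most $\kappa^{-2}$.

The largest difference compatible with this ratio is between $1/(1+\kappa)$ and $\kappa/(1+\kappa)$. It is attained with $\pi\in\{0,1\}$, $w_3\in\{\kappa,1\}$, and $\bar\rho_3=1/2$. Theorem 1 gives
$$
\lim_nR_n=\frac{1-\kappa}{2(1+\kappa)} .
$$
This is the same error as when sampling may depend directly on serostatus by a factor of up to $1/\kappa$.

### 4.2 Stratum-specific sensitivity and specificity

Assume (2), with $\sigma_e,\sigma_p\ge2/3$. There are six unknown functions: $\pi,\sigma_e,\sigma_p,w_1,w_2,w_3$. Give each a working class that contains all constants in the interior of its range and has pseudo-dimension at most $p$. The latter means that there are no $p+1$ strata and thresholds at which the class realizes every pattern of lying strictly above or below the thresholds. Logistic regressions with an intercept and $p$ coefficients in total qualify.

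For a subset $J$ of the six functions, let $\mathcal M_J$ be the model in which those in $J$ lie in their working classes and the others are arbitrary. For a nonempty collection $\mathcal J$ of subsets, the union $\bigcup_{J\in\mathcal J}\mathcal M_J$ states that one of the listed combinations of working models is correct, without saying which.

**Theorem 4.** *Under these assumptions, seroprevalence is uniformly estimable in $\bigcup_{J\in\mathcal J}\mathcal M_J$ if and only if every $J\in\mathcal J$ contains one of the five sets*
$$
\{\pi,\sigma_e,\sigma_p\},\quad\{w_3,\sigma_e,\sigma_p\},\quad\{\pi,w_3,w_1,\sigma_p\},\quad\{\pi,w_3,\sigma_e,w_2\},\quad\{\pi,w_3,w_1,w_2\}. \tag{5}
$$
*On the union of these five models, the interval of Section 2.3 has coverage at least $1-1/n$ and length at most $C(p\log^3n/n)^{1/2}$ for every census.*

When assay characteristics are constant, the first two sets give the double robustness that Rosin et al. suggested. The other three show that a wrong model for sensitivity or specificity can be offset by a correct model for the corresponding validation sample. This protection requires both the prevalence model and the main sampling model to be correct.

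Multiply robust estimators for a related ratio were constructed by Wang and Tchetgen Tchetgen (2018), and Robins and Rotnitzky (2001) studied when doubly robust estimating functions exist. The necessity in Theorem 4 applies to all estimators.

### 4.3 Representative validation samples

Rosin et al. assumed that validation specimens are random samples of the true positives and true negatives. For $\kappa<1/2$ and $\pi(z)\in[\kappa,1-\kappa]$, this can be written as $w_1=\pi$ and $w_2=1-\pi$. Add these links to $\mathcal M_{\{w_3\}}$ from Section 4.2.

Each mixture in a free pair then satisfies the links and (2). It also has constant $w_3$, since the pseudo-dimension is finite. Hence
$$
\bar\rho_3=\mathbb E\{\pi\rho_1+(1-\pi)\rho_2\}=(\mathbb E\pi)\bar\rho_1+(1-\mathbb E\pi)\bar\rho_2 .
$$
The collapsed positivities determine $\mathbb E\pi$, so $\omega=0$, although $\omega>0$ without the links. Only $w_3$ has a working model in either case. This illustrates why a general criterion must consider the functions jointly.

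## 5 Discussion

In the worst case over censuses, random nonpositivity has the same limiting cost as collapsing the strata that a model leaves free. A proposed set of assumptions can therefore be assessed by a calculation with mixtures. Because Theorems 1–3 do not require (2), $\pi(z)$ may stand for any stratum-level quantity in $[0,1]$, including a nonlinear function of the $\rho_l(z)$ or one that is only partially identified.

The results have several limitations. Theorem 2 determines whether a polynomial rate exists, but not its exponent in general. Theorem 4 includes logarithmic factors and does not establish asymptotic normality. Sampling rates must be bounded away from zero, and stratum-specific assay models require recorded validation covariates. Finally, the procedures search over large families and their constants have not been optimized. They establish what is attainable, and practical versions remain to be developed.

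## Appendix A. Proofs for Section 2

### A.1 Proof of Theorem 2(a)

For nonzero nonnegative vectors $f,g$, the triangle inequality bounds the total variation distance between their normalizations:
$$
\mathrm{TV}\big(f/\|f\|_1,\ g/\|g\|_1\big)\le\|f-g\|_1/\|f\|_1. \tag{A.1}
$$
In particular, changing every coordinate of every type by at most $\delta$ changes each law (1) by at most $3\delta/\kappa$.

Let $z_i,\mu_i,\nu_i,c$ be admissible in the definition of $\omega(m,\delta)$, with all prevalence differences at least $\epsilon\ge0$. Let $\gamma$ be the empirical distribution of $z_1,\dots,z_m$. Treat each index $i$ as a stratum of weight $1/m$ and type $\theta(z_i)$. The actual data are obtained by replacing $i$ with $z_i$, so revealing the indices can only reduce the minimax error.

First, draw $\vartheta_i\sim\mu_i$ independently and select $\theta\in\mathcal M$ within $\delta$ of these types. Let $\mathbb P_\mu$ be the resulting marginal law of all $3n$ records. Let $\tilde{\mathbb P}_\mu$ be the marginal law when records are generated from the $\vartheta_i$ themselves. Then $\mathrm{TV}(\mathbb P_\mu,\tilde{\mathbb P}_\mu)\le9n\delta/\kappa$.

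Second, let $\mathbb Q_\mu$ make all records independent, with those of study $l$ having probabilities $\mathbb E_{\mu_i}o_{lx}/W_l$, where $W_l=\sum_i\mathbb E_{\mu_i}w_l\ge\kappa m$. Consider a dataset whose $3n$ indices are distinct. Given the $\vartheta_i$, its probability is a product of factors $o_{lx}(\vartheta_i)$ divided by $\prod_l\{\sum_iw_l(\vartheta_i)\}^n$.

Each sum in the denominator is at most $3n$ plus the sum over unsampled indices. These upper bounds are independent of the numerator and have means at most $W_l+3n$. The function $(x_1x_2x_3)^{-n}$ is convex and decreasing in each positive argument. By Jensen's inequality, the probability of the dataset under $\tilde{\mathbb P}_\mu$ is at least its probability under $\mathbb Q_\mu$ times
$$
\{1+3n/(\kappa m)\}^{-3n}\ge1-9n^2/(\kappa m).
$$
Under $\mathbb Q_\mu$, some index is repeated with probability at most $9n^2/(2\kappa m)$. Hence $\mathrm{TV}(\tilde{\mathbb P}_\mu,\mathbb Q_\mu)\le14n^2/(\kappa m)$.

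Third, the same bounds hold for $\nu$, and (A.1) gives $\mathrm{TV}(\mathbb Q_\mu,\mathbb Q_\nu)\le6n\delta/\kappa$. Therefore
$$
\mathrm{TV}(\mathbb P_\mu,\mathbb P_\nu)\le C(n\delta+n^2/m).
$$
Put $a_\mu=m^{-1}\sum_i\mathbb E_{\mu_i}\pi$ and define $a_\nu$ likewise. Every estimator satisfies
$$
\int|\hat\pi-a_\mu|\,d\mathbb P_\mu+\int|\hat\pi-a_\nu|\,d\mathbb P_\nu\ge\epsilon\{1-\mathrm{TV}(\mathbb P_\mu,\mathbb P_\nu)\}.
$$
Under the first random choice of $\theta$, the mean of $|\pi_\theta-a_\mu|$ is at most $\delta+m^{-1/2}$, and similarly under the second. Thus $R_n\ge\epsilon/2-C(n\delta+n^2/m+m^{-1/2})$. This proves (a) when $m\ge n^2$. Otherwise (a) is trivial. ∎

### A.2 A counting lemma

The following lemma adapts halving arguments of Yannakakis (1991) and Alon et al. (2021).

Let $\Sigma$ be a finite alphabet and let $\mathcal H\subset\Sigma^n$ be nonempty. Let $\mathcal K$ be a collection of pairs $(K,K')$ of nonempty subsets of $\Sigma$, each of size at most 8 and not both singletons.

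For nonempty $\mathcal G,\mathcal G'\subset\mathcal H$, a *cube* of $(\mathcal G,\mathcal G')$ consists of a set $S$ of positions and pairs $(K_i,K_i')\in\mathcal K$ for $i\in S$. Every element of $\prod_{i\in S}K_i$ must be the restriction of a member of $\mathcal G$, and every element of $\prod_{i\in S}K'_i$ the restriction of a member of $\mathcal G'$.

**Lemma.** *Suppose all cubes of $(\mathcal H,\mathcal H)$ have $|S|\le d$, for an integer $d\ge1$. Then there is a family of at most $\exp\{Cd\log^2(2n|\Sigma|)\}$ systems of lists $(L_i,L_i')_{i\le n}$ with the following properties.*

1. *Every letter of $L_i\cup L_i'$ occurs at position $i$ in some member of $\mathcal H$.*
2. *No $(K,K')\in\mathcal K$ has $K\subset L_i$ and $K'\subset L_i'$.*
3. *For all $g,g'\in\mathcal H$, some system has $g_i\in L_i$ and $g_i'\in L_i'$ for every $i$.*

*Proof.* Let $\Phi(\mathcal G,\mathcal G')$ count the cubes, including the one with $S=\emptyset$. Set it to zero if either class is empty. Write $\mathcal G_{i,x}=\{g\in\mathcal G:g_i=x\}$. For nonempty $\mathcal G,\mathcal G'$ with count $\Phi$, define
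$$
L_i=\{x:\Phi(\mathcal G_{i,x},\mathcal G')>\tfrac{31}{32}\Phi\},\qquad
L'_i=\{x:\Phi(\mathcal G,\mathcal G'_{i,x})>\tfrac{31}{32}\Phi\}.
$$
Property 1 is immediate.

Suppose property 2 fails for $(K,K')$ at position $i$. Consider separately the restrictions of $\mathcal G$ to each $x\in K$ and of $\mathcal G'$ to each $x\in K'$. There are at most 16, and each destroys fewer than $\Phi/32$ cubes. So more than half the cubes survive every one of them.

A cube with $i\in S$ cannot survive them all, because one of its two sets at $i$ has at least two letters. On the other hand, each survivor extends to a cube of $(\mathcal G,\mathcal G')$ by adding position $i$ with the pair $(K,K')$. This maps survivors injectively to nonsurvivors, a contradiction.

For property 3, start from $\mathcal G=\mathcal G'=\mathcal H$. If $g_i\notin L_i$ for some $i$, replace $\mathcal G$ by $\mathcal G_{i,g_i}$ and recompute the lists. Do likewise if $g_i'\notin L_i'$, and continue until neither occurs.

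The classes always contain $g$ and $g'$, so $\Phi\ge1$. Initially $\Phi\le(1+n|\Sigma|^{16})^d$, and each step multiplies it by at most $31/32$. The process therefore stops within $32d\log(1+n|\Sigma|^{16})$ steps. Each step is one of $2n|\Sigma|$ possible restrictions, and the sequence of restrictions determines the final lists. Counting these sequences gives the stated bound. ∎

### A.3 Proof of Theorem 2(b)

If $a>1$ or $r>1$, use the interval $[0,1]$. Otherwise condition on $U$. Let $\Sigma$ be the set of types whose coordinates are multiples of $1/n$, so $|\Sigma|\le(n+1)^7$. Let $\mathcal H\subset\Sigma^n$ consist of the rounded values of members of $\mathcal M$ at $U_1,\dots,U_n$. Put $\epsilon=a+t/n$.

First, fix the normalizers $\bar w,\bar w'$ of two candidates and set $c_l=\bar w_l/\bar w_l'$. Call a pair of mixtures on $\Sigma$ *violating* if
$$
\mathbb E_\mu\pi-\mathbb E_\nu\pi>\epsilon+2t\,d_c(\mu,\nu).
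$$
Its *level* is the smallest $\delta\in\{1/n,2/n,4/n,\dots\}$ with $\delta\ge d_c(\mu,\nu)$. Since $\delta\le1/n+2d_c(\mu,\nu)$, its prevalence difference exceeds $a+t\delta\ge\omega(m,\delta)$. Also $d_c(\mu,\nu)<1/2$, so there are at most $2+\log_2n$ levels.

Let $\mathcal K$ consist of the pairs of supports of violating pairs that have at most 8 points each and are not both singletons. Rounding changes types by at most $1/n$. By the definition of $\omega(m,\delta)$, a cube therefore cannot contain $m$ positions whose violating pairs have the same level. The lemma applies with $d=\lceil m(2+\log_2n)\rceil$.

Second, no violating pair is supported on lists $(L_i,L'_i)$ supplied by the lemma. Indeed, by Carathéodory's theorem each mixture can be reduced to at most 8 of its support points without changing the mean of $(\pi,o)\in\mathbb R^7$. Property 2 then excludes the pair unless both are point masses. In that case, by property 1, repeating the stratum $U_i$ $m$ times would again contradict the definition of $\omega(m,\delta)$.

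Discard systems with an empty list. For all $\mu$ on $L_i$ and $\nu$ on $L'_i$,
$$
\min_{\|\beta\|_1\le2t}\Big[\mathbb E_\mu\Big(\pi-\sum_{l,x}\beta_{lx}o_{lx}\Big)-\mathbb E_\nu\Big(\pi-\sum_{l,x}c_l\beta_{lx}o_{lx}\Big)\Big]\le\epsilon .
$$
The bracket is affine in $\beta$ and in $(\mu,\nu)$, and both range over compact convex sets. By the minimax theorem, a single $\beta$ makes it at most $\epsilon$ for all $(\mu,\nu)$. For this $\beta$, define
$$
b_i(0)=\max_{L_i}\Big(\pi-\sum_{l,x}\beta_{lx}o_{lx}\Big),\qquad b_i(l,x)=\bar w_l\beta_{lx}.
$$
These values are at most $3t$ in absolute value.

Suppose candidates $h,h'$ have normalizers $\bar w,\bar w'$ and types in the respective lists. Then
$$
\pi_i\le b_i(0)+\sum_{l,x}u_{ilx}b_i(l,x),\qquad
\pi_i'\ge b_i(0)+\sum_{l,x}u'_{ilx}b_i(l,x)-\epsilon .
$$
Multiplying by $4q_i/n$ and $4q'_i/n$, respectively, and summing gives (4). Let $\mathcal B$ contain one such score for each list system and each of the at most $(n+1)^6$ choices of $(\bar w,\bar w')$. Then $\log|\mathcal B|\le Cm\log^3n$, and property 3 gives (4) for every pair of candidates.

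Third, let $h^*$ be obtained by rounding up the true types and normalizers. With the true unrounded values, $T_b=\mathbb E(\hat T_b\mid U)$. Also $P(U_i=z,O_i=0)=\gamma_z/4$, so $\Psi$ and $\bar q$ are averages of independent bounded variables with means $\pi_\theta$ and 1. Rounding changes each of these quantities by at most $Ct/n$.

Apply Hoeffding's inequality to $\Psi$ and $\bar q$, and conditionally on $U$ to each $\hat T_b$. For large $C_1$, a union bound shows that with probability at least $1-1/n$, the candidate $h^*$ is accepted and $|\Psi(h^*)-\pi_\theta|\le r$. This proves coverage.

By (4), the interval always has length at most $\epsilon(1+r)+4r\le a+Cr$. The mean absolute error of its midpoint is at most half this bound plus $1/n$. ∎

### A.4 Proof of Theorems 2(c) and 1

Because $\omega(m,\delta)\le1$ and is nondecreasing in $\delta$, the condition in (b) holds with $a=\omega_m$ and $t=m$. Taking $m=\lceil n^{1/4}\rceil$ gives the upper bound in (c). Taking $m=n^4$ and $\delta=1/m$ in (a) gives the lower bound. The statement about polynomial rates follows because $\omega_m$ is nonincreasing.

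Let $\omega_\infty=\lim_m\omega_m$. Part (c) gives $R_n\to\omega_\infty/2$. Letting $m\to\infty$ in (a), with $\delta=1/m$, gives $R_n\ge\omega_\infty/2$. It remains to identify $\omega_\infty$ with $\omega$.

If a free pair has equal collapsed positivities, then $d_c(\mu,\nu)=0$ for $c_l=\mathbb E_\mu w_l/\mathbb E_\nu w_l$. Hence $\omega\le\omega_\infty$.

Conversely, for each $m$ choose a configuration admissible for $\omega_m$ with all prevalence differences at least $\omega_\infty-1/m$. Reduce each mixture to at most 8 support points by Carathéodory's theorem. Encode $(\mu_i,\nu_i,c)$ by 16 support points, listed with repetition if necessary, their weights, and $c$. This gives $m$ points of a fixed compact space.

Along a subsequence, their empirical distributions converge weakly. Let $(\mu,\nu,c)$ correspond to a point in the support of the limit. Along that subsequence, the number of encoded points in any neighborhood of it tends to infinity. The corresponding strata show that $(\mu,\nu)$ is free. By continuity, $d_c(\mu,\nu)=0$ and $\mathbb E_\mu\pi-\mathbb E_\nu\pi\ge\omega_\infty$. The first equality implies equal collapsed positivities. Thus $\omega=\omega_\infty$, and the supremum is attained. ∎

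## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 3(a)

If $\bar Y$ is the mean of $N$ independent variables in $[0,1]$, then
$$
P\Big(\big|\sqrt{\bar Y}-\sqrt{\mathbb E\bar Y}\big|>x\Big)\le2e^{-Nx^2}. \tag{B.1}
$$
Indeed, Theorem 1 of Hoeffding (1963) bounds the tail beyond $y$ by $\exp\{-N\,\mathrm{KL}(y,\mathbb E\bar Y)\}$, and the Bernoulli relative entropy satisfies $\mathrm{KL}(y,y')\ge(\sqrt y-\sqrt{y'})^2$.

A union bound over the $3|\mathcal A|$ counts gives coverage. Any two retained members are within $2\eta_N(\mathcal A)$ in $d_{\mathcal A}$, which gives the length bound. The midpoint gives the risk bound. ∎

### B.2 Proof of Theorem 3(b)

Let $\hat\pi$ use $n$ records per study and have risk at most $R=R_n(\gamma)+1/(16n)$. Call $(\theta,\theta')$ *far* if $\pi_\theta-\pi_{\theta'}>16R+1/n$. For a far pair, Markov's inequality gives a cutoff $u\in\{0,1/n,\dots,1\}$ with
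$$
P_\theta(\hat\pi>u)-P_{\theta'}(\hat\pi>u)\ge3/4 .
$$

*Step 1: smoothing the test.* Take $8n$ records per study and retain each independently with probability $1/2$. Let $B$ be the set of retained positions. If each study retains at least $n$ records, let $\phi_B$ be the probability that $\hat\pi>u$ given the first $n$ retained records of each. Otherwise set $\phi_B=0$. The latter case has probability at most $3e^{-9n/4}$. The function $F_u=\mathbb E_B\phi_B$ of the $24n$ records therefore satisfies
$$
\mathbb E_\theta F_u-\mathbb E_{\theta'}F_u\ge1/2. \tag{B.2}
$$

Under any product law, let $f=\sum_Sf_S$ be the orthogonal analysis-of-variance decomposition over sets of positions (Efron and Stein, 1981). It satisfies $\sum_i\mathbb E\operatorname{Var}_i(f)=\sum_S|S|\,\mathbb Ef_S^2$, where $\operatorname{Var}_i$ varies only record $i$.

The component $(\phi_B)_S$ vanishes unless $S\subset B$, an event of probability $2^{-|S|}$. By the Cauchy–Schwarz inequality, $(F_u)_S^2\le2^{-|S|}\,\mathbb E_B(\phi_B)_S^2$. Since $|S|2^{-|S|}\le1/2$,
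$$
\sum_i\mathbb E\operatorname{Var}_i(F_u)\le\tfrac12\mathbb E_B\operatorname{Var}(\phi_B)\le\tfrac18. \tag{B.3}
$$

*Step 2: a random separating set.* Let $g_{u,i,y}$ be $F_u$ as a function of record $i$, with the other records fixed at $y$. Let $P^0(z,x)=\gamma_z/2$. Every law (1) is at most $(2/\kappa)P^0$.

Draw $u$ and $i$ uniformly, the records in $y$ independently from $P^0$, and $v$ uniformly from $[0,1]$. Let $A$ be $\{g_{u,i,y}>v\}$ or its complement, according to a fair coin. The distribution of $A$ does not depend on the pair.

Put $\delta=c_0(n\log n)^{-1/2}$ for a small absolute constant $c_0$. Say that $A$ *separates* a pair if $d_{\{A\}}(\theta,\theta')>\delta$. Fix a far pair and its cutoff $u$, and let $\alpha$ be the probability that the random set separates it. It will be shown that $\alpha\ge e^{-Cn}$.

Let $\mathbb E_s$ denote expectation when the records are independent with laws $P^s_l=sP_l+(1-s)P'_l$. If $l(i)$ is the study of record $i$, then
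$$
\frac{d}{ds}\mathbb E_sF_u=\sum_i\mathbb E_s\int_0^1(P_{l(i)}-P'_{l(i)})\{g_{u,i,y}>v\}\,dv. \tag{B.4}
$$
Changing measure from $P^s$ to $P^0$ shows that level sets which separate, or whose complements separate, contribute at most
$$
\alpha'=48n(n+1)(2/\kappa)^{24n}\alpha .
$$
For every other level set, the integrand is at most
$$
2\delta\min\{\bar P(g>v),\bar P(g\le v)\}^{1/2},
$$
where $g=g_{u,i,y}$ and $\bar P=(P_{l(i)}+P'_{l(i)})/2$.

Let $\bar g$ and $\tau^2$ be the mean and variance of $g$ under $\bar P$. The minimum is at most $\bar P(|g-\bar g|\ge|v-\bar g|)$. The integral of its square root over $v$ is therefore at most
$$
2\int_0^1\bar P(|g-\bar g|\ge x)^{1/2}dx\le\frac2n+\tau\sqrt{2\log n}.
$$
The last step splits the integral at $1/n$, applies the Cauchy–Schwarz inequality, and uses $\int_0^1x\bar P(|g-\bar g|\ge x)\,dx=\tau^2/2$.

Since $P^s_{l(i)}\ge2\min(s,1-s)\bar P$, the variance of $g$ under $P^s_{l(i)}$ is at least $2\min(s,1-s)\tau^2$. By (B.3),
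$$
\sum_i\mathbb E_s\tau\le\Big\{\frac{24n}{16\min(s,1-s)}\Big\}^{1/2}.
$$
Integrating (B.4) over $s$ and using (B.2) gives
$$
\tfrac12\le\alpha'+96\delta+2\delta\sqrt{24n\log n}.
$$
For small $c_0$ this forces $\alpha'\ge1/4$, and so $\alpha\ge e^{-Cn}$.

*Step 3: one family for all pairs.* Restricted to the census, a pair is a point of $[0,1]^{14k}$. Partition this set into at most $(Cn^2)^{14k}$ boxes of side at most $\kappa\delta^2/48$. By (A.1), each $\sqrt{P_l(A)}$ and $\sqrt{P_l'(A)}$ varies by at most $\delta/4$ among pairs in a box.

Choose one far pair from each box that contains one, and draw $M$ independent copies of $A$. Some chosen pair is separated by none of them with probability at most $(Cn^2)^{14k}\exp(-Me^{-Cn})$. Because $k\le e^n$, this is less than one for some $M$ with $\log M\le Cn$.

There is thus a family $\mathcal A$ with $\log|\mathcal A|\le Cn$ for which every far pair has $d_{\mathcal A}>\delta/2$. When $N\ge Cn^2\log n$, this family satisfies $2\eta_N(\mathcal A)\le\delta/2$. Hence $V_N(\gamma)\le16R+1/n=16R_n(\gamma)+2/n$. ∎

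### B.3 Proof of Theorem 3(c)

Choose an even $k=o(n^2)$ with $N\le2k$. Take a uniform census, a perfect assay, and $w_1=w_2=1$, and arrange the strata in pairs. Let $\theta_0$ have $\pi=1/(1+\kappa)$ and $w_3=1$ everywhere. The other members of the model assign $(\pi,w_3)=(1,1)$ to one stratum of each pair and $(0,\kappa)$ to the other. They all have population prevalence $1/2$.

Choose such a member $\theta$ by independent fair coins. Then $P_3(A)$ is a mean of $k/2$ independent variables in $[0,1]$, and its expectation is its value under $\theta_0$. By (B.1), for any family $\mathcal A$, the event $d_{\mathcal A}(\theta_0,\theta)>2\eta_N(\mathcal A)$ has probability at most
$$
2|\mathcal A|\exp\{-2k\eta_N(\mathcal A)^2\}<1 .
$$
Hence $V_N(\gamma)\ge1/(1+\kappa)-1/2$.

Two main-study records from the same stratum can have different results only under $\theta_0$. Under $\theta_0$, results are independent of strata, and the numbers $n_+,n_-$ of positive and negative results are both of order $n$ with probability tending to one. Given the results, the $n_+n_-$ events that a positive and a negative record share a stratum are pairwise independent, each with probability $1/k$. Since $n^2/k\to\infty$, Chebyshev's inequality shows that at least one occurs with probability tending to one. This distinguishes $\theta_0$ from the other members, so $R_n(\gamma)\to0$. ∎

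## Appendix C. Proof for Section 4.2

For a mixture, define
$$
\Delta(\mu)=\bar\rho_3(\mu)-(\mathbb E_\mu\pi)\bar\rho_1(\mu)-(1-\mathbb E_\mu\pi)\bar\rho_2(\mu).
$$
Whenever $\bar\rho_1\ne\bar\rho_2$,
$$
\mathbb E_\mu\pi=\frac{\bar\rho_3-\bar\rho_2-\Delta}{\bar\rho_1-\bar\rho_2}. \tag{C.1}
$$

Suppose (2) holds on the support of $\mu$ and the coordinates in one of the sets (5) are constant there. For each $l$, either $w_l$ or $\rho_l$ is then constant, so $\bar\rho_l=\mathbb E_\mu\rho_l$. In addition, either $\pi$ is constant or both $\rho_1$ and $\rho_2$ are. Taking expectations in (2) gives $\Delta(\mu)=0$.

### C.1 Sufficiency

It is enough to treat the union of the models for the five sets $J_1,\dots,J_5$ in (5). Suppose a sequence of strata carries $(\mu_i)$ to within $\delta$. Identify $\sigma_e$ with $\rho_1$ and $\sigma_p$ with $1-\rho_2$. Call an index $i$ *regular* if, for some $j$, every coordinate in $J_j$ varies by at most $2\delta$ on $\operatorname{supp}\mu_i$.

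Fewer than $5(4p+1)$ indices are irregular. Otherwise, form five disjoint groups of $4p+1$ irregular indices. Since $|J_j|\le4$, group $j$ has $p+1$ indices at which the same coordinate in $J_j$ varies by more than $2\delta$. Place thresholds at the midpoints of its ranges. The working class fails to realize some pattern of lying above or below them.

Choose support points that maximize or minimize the coordinate according to this pattern. No member of $\mathcal M_{J_j}$ is within $\delta$ of these choices. Making the choices in all five groups contradicts the assumption that the sequence carries $(\mu_i)$.

Now take $m=10(4p+1)$. Any configuration admissible for $\omega(m,\delta)$ has an index $i$ that is regular for both $(\mu_i)$ and $(\nu_i)$. Every support point is within $\delta$ of a type satisfying (2). Moving the support points by at most $C\delta$ makes the relevant coordinates constant and (2) exact. Thus $|\Delta(\mu_i)|$ and $|\Delta(\nu_i)|$ are at most $C\delta$.

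By (A.1), $|\bar\rho_l(\mu_i)-\bar\rho_l(\nu_i)|\le2\delta/\kappa$. For $\delta\le1/12$, the denominators in (C.1) are at least $1/3-2\delta\ge1/6$. Hence $\omega(m,\delta)\le C\delta$. The same bound is trivial for larger $\delta$. Theorem 2(b), with $a=0$ and $t=C$, gives the claimed interval.

### C.2 Necessity

Consider the seven pairs in the following table. A set $J$ that meets all seven contains one of the sets (5). Indeed, if it omits one of $\pi,w_3$, it contains the other together with $\sigma_e$ and $\sigma_p$. If it contains both, it also contains one of $\sigma_e,w_1$ and one of $\sigma_p,w_2$.

Suppose some $J\in\mathcal J$ contains none of the sets (5). It is then disjoint from one of the seven pairs. Fix interior values of the six coordinates. Let $\mu$ shift both coordinates of that pair by $+\epsilon$, or both by $-\epsilon$, with equal probabilities, and define $\rho_3$ by (2). Direct calculation gives the following values, in terms of the unshifted coordinates.

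| Pair | $\Delta(\mu)/\epsilon^2$ |
|---|---|
| $\pi,w_3$ | $(\sigma_e+\sigma_p-1)/w_3$ |
| $\pi,\sigma_e$ | $1$ |
| $\pi,\sigma_p$ | $1$ |
| $w_3,\sigma_e$ | $\pi/w_3$ |
| $w_3,\sigma_p$ | $-(1-\pi)/w_3$ |
| $w_1,\sigma_e$ | $-\pi/w_1$ |
| $w_2,\sigma_p$ | $(1-\pi)/w_2$ |

All entries are nonzero. Let $\nu$ be the point mass with the unshifted sampling rates, positivities $\rho_l=\bar\rho_l(\mu)$, and prevalence $(\rho_3-\rho_2)/(\rho_1-\rho_2)$. For small $\epsilon$ it is an interior type satisfying (2).

The coordinates in $J$ are constant under both mixtures, and the other functions are unrestricted in $\mathcal M_J$. Because $\mathcal Z$ is infinite, $(\mu,\nu)$ and $(\nu,\mu)$ are free. The mixtures have equal collapsed positivities, and by (C.1) they have different prevalences. Therefore $\omega>0$, and Theorem 1 shows that seroprevalence is not uniformly estimable. ∎
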